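# Task-specific hazards of AI agents: what repeated end-of-task runs can learn, and at what cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs per task identify an AI agent's within-task hazard shape in a frailty model where all tasks share one Weibull shape. We determine how far this extends when each task has its own shape. We keep conditionally independent runs and the prefix assumption, and take the horizon curve to be known and log-logistic with slope $\beta<1$. Then $n$ runs per task identify the first $n-1$ moments of the inverse shape, but no finite $n$ identifies the share of tasks whose hazard declines.

Our main result is the exact asymptotic minimax error for that share from $B$ pass/fail runs. If the density of the inverse shape is at most $2D$, with $D>\beta/2$, the error is
$$(1+o(1))\,\frac{\pi^2D}{4\beta\,\log B\,\log\log B}.$$
We give the corresponding rate and constant for every integer order of smoothness. The lower bound allows task lengths and run counts to be chosen adaptively, with each task kept at one length. A design fixed in advance attains it. Recording one more bit per run, whether the run is still correct at the midpoint, makes the error polynomially small in $B$.

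## 1 Introduction

Time-horizon evaluations plot an agent's success rate against the time a human needs for the task (Kwa et al., 2025). Zhao (2026) shows that this curve does not establish a falling failure hazard within tasks, and that repeated runs supply the missing information. In a frailty model with Weibull shape $k$, the pass$^2$ curve is a translate of the single-run curve, and the translation is $1/k$. The main obstacle identified there is the prefix assumption, that early steps are no harder inside a longer task.

That model gives every task the same $k$. A benchmark may instead mix tasks on which errors compound with tasks whose danger lies at the start. Whether the hazard declines is then a question about a share of tasks. We ask how well end-of-task data can estimate this share when the prefix assumption is true and the evaluator may choose the best possible design.

**Contributions.** All results assume task-specific Weibull hazards, Assumption 1 below, and a log-logistic horizon curve with slope $\beta<1$.

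1. *A fixed number of runs identifies finitely many moments* (Section 3). With $n$ runs per task, the mean of a continuous function of $1/k$ is identified across the model if and only if the function is a polynomial of degree below $n$. In an explicit example, two-run data are exactly those of a common rising hazard, although most tasks have a declining one.
2. *The exact cost of end-of-task data* (Section 4). Suppose the density of $1/k$ has $s$ bounded derivatives, with a large enough bound. Over all adaptive designs with $B$ runs, the minimax error for the share is asymptotic to an explicit constant times $(\log B\log\log B)^{-s-1}$.
3. *One checkpoint restores a polynomial rate* (Section 5). On the same classes, a midpoint checkpoint gives error $O(B^{-\beta/14})$.

**Related work.** The closest result is Zhao's shift identity (2026, Proposition 4), which belongs to the multiple-spell tradition of Honoré (1993). X. Liu (2026) derives identified sets for individual hazards from one lifetime per unit. Neither Zhao nor Liu treats minimax estimation of a distribution of shapes.

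For the law of a success probability, $n$ trials identify $n$ moments (Wood, 1999; see Singh and Singh, 2026, for pass@$k$). Minimax rates are given by Tian et al. (2017), Vinayak et al. (2019) and Lee and Kennedy (2026). Under a total budget, Y. Liu (2027) obtains the Wasserstein rate $B^{-1/3}$. Our target is harder, because even a task's exact success probability at one length does not reveal its shape.

Lemma 2 connects our problem to random-coefficient regression and tomography. We borrow moment identification from the former (Beran and Hall, 1992) and null functions of finitely many projections from the latter (Louis, 1981). Logarithmic rates are known for a fixed limited range of directions (Hohmann and Holzmann, 2016; Gaillac and Gautier, 2022), and Gaillac and Gautier also extrapolate to frequency zero. Those results do not give our lower bound. Here the range of directions grows with the budget, the design is adaptive, and the alternatives must be Weibull mixtures with exactly the prescribed horizon curve. The reduction of minimax risk to a two-point problem follows Donoho and Liu (1991).

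## 2 Setup, and populations with the same horizon curve

Logarithms are natural, the 50% horizon is the unit of time, and $\hat g(\xi)=\int e^{i\xi x}g(x)\,dx$. Let $G$ be the logarithm of a standard exponential variable, so that $\mathbb E e^{i\xi G}=\Gamma(1+i\xi)$.

**Definition 1 (Task-specific shapes).** A task is a pair $(\theta,M)\in[0,\infty)\times\mathbb R$. A run first fails at time $e^U$, where $U=M+\theta G$ and $G$ is independent of the task. At length $t$ the run succeeds if $U>\log t$. A *population* is a law $Q$ of $(\theta,M)$.

For $\theta>0$ the cumulative hazard is $\Lambda(t)=(te^{-M})^{1/\theta}$, which is Weibull with shape $k=1/\theta$. The case $\theta=0$ is a deterministic threshold. Shape and scale may be arbitrarily dependent, and constant $\theta$ gives Zhao's frailty model. Our target is the share of tasks with a declining hazard,
$$\tau(Q)=Q(\theta>1).$$

**Assumption 1 (Sampling).** A new task of any requested length has $(\theta,M)\sim Q$, independently of the past. Runs are independent given the tasks.

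Since $Q$ does not depend on the requested length, the prefix assumption is built in. Write $m_r(t)$ for the probability that $r$ runs of a task of length $t$ all succeed, and put $S=m_1$.

Fix $0<\beta<1$, and let $\mathcal Q_\beta$ be the set of populations with $S(t)=1/(1+t^\beta)$. Equivalently, $U$ is logistic with characteristic function
$$\chi(\xi)=\frac{\pi\xi/\beta}{\sinh(\pi\xi/\beta)}.$$

**Lemma 2 (A random shift).** For every population, $m_r(t)=\Pr(U-\theta\log r>\log t)$. In $\mathcal Q_\beta$, $\theta\le1/\beta$ almost surely.

*Proof.* The minimum of $r$ independent copies of $G$ has the law of $G-\log r$, which gives the first claim. Suppose $Q(\theta\ge\theta_1,M\le m)=c>0$ with $\theta_1>0$. For $t\le e^m$,
$$t^\beta\ge1-S(t)\ge c\,[1-\exp\{-(te^{-m})^{1/\theta_1}\}].$$
Letting $t\downarrow0$ gives $\theta_1\le1/\beta$. ∎

Our populations are built from the Mittag-Leffler frailties (Pillai, 1990) used in Zhao's Proposition 3. We use their representation through the law of Lamperti (1958). For $0<\theta<1/\beta$, let $V$ be independent of $G$, with density and Fourier transform
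$$q_\theta(v)=\frac{\sin\pi\beta\theta}{2\pi\theta(\cosh\beta v+\cos\pi\beta\theta)},\qquad \hat q_\theta(\xi)=\frac{\sinh\pi\theta\xi}{\beta\theta\sinh(\pi\xi/\beta)}.$$
Let $\mu_\theta$ be the density of $V-\theta G$. The reflection formula gives
$$\hat\mu_\theta(\xi)=\chi(\xi)/\Gamma(1+i\theta\xi).\tag{1}$$
So drawing $M$ from $\mu_\theta$ produces the required horizon curve, whatever the law of $\theta$. The next lemma says which perturbations keep these densities non-negative.

**Lemma 3 (Analytic perturbations).** Fix a compact interval $I\subset(0,1/\beta)$ and $\sigma\in(\beta,2\beta)$. Let $a$ be entire, with $a(-\xi)=\overline{a(\xi)}$ for real $\xi$, and suppose
$$\|a\|:=\sup_{|\operatorname{Im}\xi|\le\sigma}|a(\xi)|e^{-|\operatorname{Re}\xi|}<\infty .$$
Let $\mu^a_\theta$ be the real function with Fourier transform $a\hat\mu_\theta$. Then, uniformly in $\theta\in I$ and real $m,\xi$,
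$$|\hat\mu_\theta(\xi)|\le Ce^{-3|\xi|/2},\qquad ce^{-\beta|m|}\le\mu_\theta(m)\le Ce^{-\beta|m|},\qquad|\mu_\theta^a(m)|\le C\|a\|\,\mu_\theta(m),$$
with positive constants that do not depend on $a$.

The proof is in Appendix A.

## 3 A fixed number of runs identifies finitely many moments

The joint law of $n$ outcomes at length $t$ is determined by $m_1(t),\dots,m_n(t)$. Populations that share these curves therefore give identically distributed data under any design with at most $n$ runs per task.

**Theorem 4 (What $n$ runs identify).** Let $n\ge1$ and let $h$ be continuous on $[0,1/\beta]$. The curves $m_1,\dots,m_n$ determine $\mathbb E h(\theta)$ throughout $\mathcal Q_\beta$ if and only if $h$ is a polynomial of degree at most $n-1$. For no $n$ do they determine $\tau$ throughout $\mathcal Q_\beta$.

*Proof.* For $j<n$, the function $y\mapsto\mathbb E(U-\theta y)^j$ is a polynomial of degree at most $j$, and its coefficient of $y^j$ is $(-1)^j\mathbb E\theta^j$. By Lemma 2 its values at $\log1,\dots,\log(j+1)$ are known. Hence $\mathbb E\theta^j$ is known.

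For the converse, take a smooth $\psi$ with compact support in $(0,1/\beta)$ and put
$$a_\theta(\xi)=\prod_{r=1}^n(\partial_\theta-i\xi\log r)\,\psi(\theta).$$
This is a polynomial in $i\xi$ with bounded real coefficients. By Lemma 3, for small $c>0$ the two functions
$$\beta\mu_\theta(m)\pm c\,\mu_\theta^{a_\theta}(m),\qquad0<\theta<1/\beta,$$
are non-negative. Their $\theta$-marginals are $\beta\pm c\psi^{(n)}$, so both are probability densities.

By (1), the perturbation changes the characteristic function of $U-\theta\log r$ by
$$\pm c\,\chi(\xi)\int a_\theta(\xi)e^{-i\xi\theta\log r}\,d\theta .$$
For $r\le n$ the integrand is the $\theta$-derivative of a compactly supported function, so the integral vanishes. Both populations therefore lie in $\mathcal Q_\beta$ and share $m_1,\dots,m_n$.

If $\mathbb Eh(\theta)$ is determined, then $\int h\psi^{(n)}=0$ for every such $\psi$. Thus $h^{(n)}=0$ as a distribution, and $h$ is a polynomial of degree below $n$. The two values of $\tau$ differ by $2c|\psi^{(n-1)}(1)|$, which can be chosen positive. ∎

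In particular, the area between $S$ and $m_2$ on the $\log_2t$ axis equals $\mathbb E\theta$. A third run identifies $\operatorname{Var}\theta$, and so reveals whether the shape is common. With only two runs, even an exact shift is compatible with widely differing shapes.

**Proposition 5 (An exact shift without a common shape).** Let $k>2\beta$ and let $j\ge1$ be an integer. There is a population in $\mathcal Q_\beta$ with $m_2(t)=S(2^{1/k}t)$ for all $t$, in which a share greater than $0.985\,j/(j+1)$ of tasks has shape $kj/(j+1)$. No population with these curves gives that shape a share above $j/(j+1)$.

The proof is in Appendix A. For $\beta=0.6$, $k=1.4$ and $j=2$, the two-run data are those of a common rising hazard, while more than 65% of tasks have a declining one.

Zhao's all-pairs estimates for Claude Opus 4.6 are $1/\hat\beta=1.649$ and $1/\hat k=0.533$. With $j=1$, both fitted curves are reproduced by a population in which more than 49% of tasks have a declining hazard. This is a statement about those two curves only.

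## 4 The exact cost of end-of-task data

Theorem 4 suggests using more runs per task. We now allow any number.

An *end-of-task design with budget $B$* makes at most $B$ runs and records only success or failure. Before each run, it either requests a new task of any length or returns to an earlier task at that task's original length. Its choices may be randomised and may depend on all previous outcomes.

For an integer $s\ge0$, let $\mathcal F_s(D)$ be the set of probability densities $f$ on $\mathbb R$ that vanish outside $[0,1/\beta]$ and satisfy:

- $f\le2D$, if $s=0$;
- $f^{(s-1)}$ is $D$-Lipschitz on $\mathbb R$, if $s\ge1$.

In both cases any two members satisfy $\|(f-\tilde f)^{(s)}\|_\infty\le2D$.

For $s=0$, call $D$ *admissible* if $D>\beta/2$. For $s\ge1$, call it admissible if $\mathcal F_s(D)$ contains a density that is constant and positive near $1$. Every sufficiently large $D$ is admissible.

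Let $\mathcal Q_{\beta,s,D}$ consist of the populations in $\mathcal Q_\beta$ under which $\theta$ has a density in $\mathcal F_s(D)$. Define
$$\mathcal R_B=\inf_{\text{design},\,\hat\tau}\ \sup_{Q\in\mathcal Q_{\beta,s,D}}\mathbb E_Q|\hat\tau-\tau(Q)|.$$
The Favard constants are $K_r=\frac4\pi\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}$, so $K_1=\pi/2$ and $K_2=\pi^2/8$.

**Theorem 6 (Exact minimax risk).** Fix $0<\beta<1$, an integer $s\ge0$ and an admissible $D$. Under Assumption 1, as $B\to\infty$,
$$\mathcal R_B=(1+o(1))\,K_{s+1}D\left(\frac{\pi}{2\beta\,\log B\,\log\log B}\right)^{s+1}.$$
Non-adaptive designs attain this risk.

The two logarithms have different sources. A budget of $B$ runs can resolve a task's log cumulative hazard only down to about $-\log B$. An oscillation of frequency $\eta$ in the density of $\theta$ is then visible only at frequencies above $\eta/\log B$ in log length. Logistic tails allow such frequencies to be hidden once they exceed $(2\beta/\pi)\log\log B$.

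In the proof, $L=\log B$, $\ell=\log L$, and $\varepsilon\in(0,1/2)$ is fixed. Constants may depend on all fixed parameters but not on $B$ or $Q$, and $B$ is taken large.

### 4.1 What no design can see

Fix $\sigma\in(\beta,2\beta)$ and put
$$y_0=(1+\varepsilon)L,\qquad R=(1+\varepsilon)\frac{2\sigma}{\pi}\ell,\qquad\eta=(1+\varepsilon)Ry_0,\qquad J=\lceil L\rceil .$$
Note that $J/\eta=O(1/\ell)$.

By admissibility, there is $f_0\in\mathcal F_s(D)$ that is constant and positive on some interval $I=[1-w,1+w]\subset(0,1/\beta)$. When $s=0$ we take this constant to be $D$. That is possible for small $w$, by spreading the remaining mass uniformly over the rest of $(0,1/\beta)$.

**Step 1: perturbing the shapes.** We use an Ehrenpreis cutoff (Hörmander, 1983, Section 1.4). Rescale a fixed smooth, even, compactly supported probability density to have support in $[-w/4J,w/4J]$. Convolve $J$ copies of it with the indicator of $[1-3w/4,1+3w/4]$, and call the result $\varphi$.

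Then $0\le\varphi\le1$, and $\varphi$ is supported in $I$, symmetric about $1$, and equal to one near $1$. Placing derivatives on separate factors gives
$$\|\varphi^{(l)}\|_\infty\le(CJ)^l\quad(l\le J),\qquad\|\varphi''\|_1\le CJ.\tag{2}$$

Define the Euler spline and the perturbation by
$$\mathcal E(u)=\frac4\pi\sum_{j\ge0}(-1)^{js}\frac{\sin((2j+1)u)}{(2j+1)^{s+1}},\qquad\nu(\theta)=(1-\varepsilon)D\eta^{-s}\varphi(\theta)\,\mathcal E(\eta(\theta-1)).$$
The $s$th derivative of $\mathcal E$ is $\pm\operatorname{sign}\sin u$ or $\pm\operatorname{sign}\cos u$. By (2) and Leibniz's rule,
$$\|\nu^{(s)}\|_\infty\le(1-\varepsilon)D\{1+O(J/\eta)\}\le D.$$
Also $(1+\varepsilon)|\nu|\le f_0$. For $s=0$ this holds because $f_0=D$ on $I$, and for $s\ge1$ because $\|\nu\|_\infty\to0$. Finally, $\nu$ is odd about $1$, so $\int\nu=0$. Hence $f_0\pm\nu\in\mathcal F_s(D)$.

The mean-zero primitive of $\mathcal E$ equals $-K_{s+1}$ at zero and itself has a bounded primitive. Two integrations by parts and (2) give
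$$\int_1^\infty\nu=(1-\varepsilon)D\eta^{-s-1}\{K_{s+1}+O(J/\eta)\}.\tag{3}$$

**Step 2: choosing the scales.** For $\lambda>0$ let
$$W(\xi)=\exp[-\lambda\{\cosh(\pi\xi/2\sigma)-1\}].$$
On the strip $|\operatorname{Im}\xi|\le\sigma$ the hyperbolic cosine has non-negative real part, so $|W|\le e^\lambda$. Since $W\to1$ locally uniformly as $\lambda\downarrow0$, it follows that $\|W-1\|\to0$.

By Lemma 3 we can fix $\lambda$, independently of $B$, so that $g_\theta:=\mu_\theta^W$ satisfies $|g_\theta-\mu_\theta|\le\varepsilon\mu_\theta$ for $\theta\in I$. Each $g_\theta$ is a probability density, since $W(0)=1$. Define
$$Q_\pm(d\theta,dm)=\{f_0(\theta)\mu_\theta(m)\pm\nu(\theta)g_\theta(m)\}\,d\theta\,dm.$$
These measures are non-negative and have $\theta$-marginals $f_0\pm\nu$. By (1), the characteristic function of $U$ is $\chi\cdot(1\pm W\int\nu)=\chi$. So both belong to $\mathcal Q_{\beta,s,D}$.

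**Step 3: the perturbation is almost invisible.** For $b\in\{0,1\}$ put
$$d_b(x,y)=\int\theta^b\nu(\theta)g_\theta(x-\theta y)\,d\theta .$$
We claim that
$$|d_b(x,y)|\le B^{-3}\qquad\text{for all }x\in\mathbb R,\ |y|\le y_0.\tag{4}$$
Fourier inversion gives
$$d_b(x,y)=\frac1{2\pi}\int e^{-i\xi x}\chi(\xi)W(\xi)\left\{\int\nu(\theta)A_\xi(\theta)e^{i\xi y\theta}\,d\theta\right\}d\xi,\qquad A_\xi(\theta)=\frac{\theta^b}{\Gamma(1+i\theta\xi)}.$$

For $|\xi|>R$ we have $W(\xi)\le\exp(\lambda-\lambda L^{1+\varepsilon}/2)$. By the first bound of Lemma 3, this range contributes $O(\exp(-\lambda L^{1+\varepsilon}/2))$.

Now let $|\xi|\le R$. The function $1/\Gamma$ is entire of order one, so $|A_\xi|\le Ce^{CR^2}$ at complex points within distance one of $I$. Cauchy's estimates give $|A_\xi^{(l)}|\le CJ^le^{CR^2}$ on $I$ for $l\le J$. Combining this with (2) and integrating by parts $J$ times,
$$\left|\int\varphi(\theta)A_\xi(\theta)e^{i\omega\theta}\,d\theta\right|\le Ce^{CR^2}(CJ/|\omega|)^J .$$

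The Fourier series of $\mathcal E$ converges in $L^2$ on bounded intervals, has bounded coefficients, and contains only odd frequencies $j$. The inner integral is therefore a sum of such terms with $\omega=j\eta+\xi y$. Since $|\xi y|\le\eta/(1+\varepsilon)$, each has $|\omega|\ge\varepsilon|j|\eta/2$.

Summing over $j$ and using $|\chi W|\le1$ on the real line, the range $|\xi|\le R$ contributes at most
$$CRe^{CR^2}(C/\ell)^J .$$
Because $R^2=o(L)$ and $J\ge L$, both contributions decay faster than every power of $B$. This proves (4).

**Step 4: adaptive designs.** A new task of length $e^x$ has success probability $\exp(-e^Y)$, where $Y=(x-M)/\theta$. The densities of $Y$ under $Q_+$ and $Q_-$ differ by $2d_1(x,y)$, and
$$Q_+(Y>y)-Q_-(Y>y)=2\int_{-\infty}^xd_0(x',y)\,dx'.$$
For $|y|\le y_0$ the last integral is $O(LB^{-3})$, uniformly in $x$. To see this, use (4) on $|x'|\le(y_0+3L)/\beta$. Elsewhere use $|d_0(x',y)|\le Ce^{y_0-\beta|x'|}$, which follows from Lemma 3 and $\beta\theta<1$.

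Let $Y^*$ equal $Y$ on $[-y_0,y_0]$, $-\infty$ below this interval and $+\infty$ above it. By the bounds just given, at every length the two laws of $Y^*$ are within $O(LB^{-3})$ in total variation.

Replacing $Y$ by $Y^*$ changes a success probability by at most $e^{-y_0}=B^{-1-\varepsilon}$. It therefore changes the law of the whole record of any design by at most $B^{-\varepsilon}$.

After this replacement, couple the experiments under $Q_+$ and $Q_-$ run by run, with the same randomisation. While they agree, they request the same lengths. The values of $Y^*$ for a new task can then be made equal except with probability $O(LB^{-3})$. Equal values can be given equal outcomes on all runs of that task. At most $B$ tasks are drawn, so the laws of the original records satisfy
$$\mathrm{TV}\le2B^{-\varepsilon}+O(LB^{-2})=o(1),$$
uniformly over designs.

**Step 5: conclusion.** For any estimator, the triangle inequality gives
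$$\max_\pm\mathbb E_{Q_\pm}|\hat\tau-\tau(Q_\pm)|\ge\tfrac12|\tau(Q_+)-\tau(Q_-)|(1-\mathrm{TV}).$$
By (3), the right side is $(1-\varepsilon+o(1))K_{s+1}D\eta^{-s-1}$, where $\eta=(1+\varepsilon)^3(2\sigma/\pi)L\ell$. Letting $B\to\infty$, and then $\varepsilon\downarrow0$ and $\sigma\downarrow\beta$, proves the lower bound. ∎

### 4.2 What a fixed design can recover

We need two analytic facts. The first is a form of the two-constants theorem, proved in Appendix A.

**Lemma 7 (Extrapolation in a strip).** Let $F$ be analytic near the strip $|\operatorname{Im}z|\le\sigma$, with $|F|\le1$ on the strip. If $|F|\le\gamma<1$ on $[R,2R]$ for some $R>0$, then
$$|F(0)|\le\gamma^{\,c\exp(-\pi R/2\sigma)},$$
where $c>0$ depends only on $\sigma$.

The second is the Bohr–Favard inequality (see Hörmander, 1954). If $h\in L^2(\mathbb R)$, $h^{(r-1)}$ is Lipschitz, and $\hat h$ vanishes on $(-\Omega,\Omega)$, then
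$$\|h\|_\infty\le K_r\Omega^{-r}\|h^{(r)}\|_\infty.\tag{5}$$

**Design and estimator.** Put $n=\lfloor B^{1-\varepsilon}\rfloor$ and $\delta=B^{-\varepsilon/4}$. Cover $[-3L/\beta,3L/\beta]$ by a grid of log lengths with spacing $\delta$. At each grid point draw $\lceil L^2/\delta^2\rceil$ tasks, and run each task $n$ times. The total number of runs is $O(nL^3\delta^{-3})=o(B)$.

At each grid point and for each $r\le n$, estimate $m_r$ by the fraction of tasks whose first $r$ runs all succeed. Let $\mathcal C$ be the set of populations in $\mathcal Q_{\beta,s,D}$ whose curves are within $\delta$ of all these estimates. By Hoeffding's inequality and a union bound, $\mathcal C$ contains the truth with probability at least $1-1/B$.

Let $\hat\tau$ be the midpoint of $\inf_{\mathcal C}\tau$ and $\sup_{\mathcal C}\tau$, or zero if $\mathcal C$ is empty. It remains to bound $|\tau(Q)-\tau(\tilde Q)|$ for $Q,\tilde Q\in\mathcal C$.

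**Step 1: from curves to Fourier transforms.** The curves of $Q$ and $\tilde Q$ are monotone and differ by at most $2\delta$ on the grid. For $r\le n$, Lemma 2 gives $\Pr(|U-\theta\log r|>x)\le2e^{L-\beta x}$. Hence
$$\int|m_r(e^x)-\tilde m_r(e^x)|\,dx\le CL\delta .$$
Put
$$\Psi(\xi,\omega)=\mathbb E_Qe^{i\xi U-i\omega\theta}-\mathbb E_{\tilde Q}e^{i\xi U-i\omega\theta}.$$
Lemma 2 and integration by parts give $|\Psi(\xi,\xi\log r)|\le C|\xi|L\delta$ for real $\xi$.

For real $\xi$, $\Psi$ is $2/\beta$-Lipschitz in $\omega$. Every $y\in[\frac12\log n,\log n]$ is within $n^{-1/2}\le\delta$ of some $\log r$ with $r\le n$. Therefore
$$|\Psi(\xi,\xi y)|\le C|\xi|L\delta\qquad\text{for }y\in[\tfrac12\log n,\log n].\tag{6}$$

**Step 2: extrapolating to $\xi=0$.** Now fix $\sigma\in(0,\beta)$ and put
$$\Omega=(1-\varepsilon)\frac{2\sigma}\pi\,\ell\log n.$$
For $0<\omega\le\Omega$ let $R=\omega/\log n=O(\ell)$. Applying (6) with $y=\omega/\xi$ gives $|\Psi(\xi,\omega)|\le B^{-\varepsilon/5}$ for $\xi\in[R,2R]$.

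Since $U$ is logistic under both populations, $\Psi(\cdot,\omega)$ is analytic on $|\operatorname{Im}\xi|<\beta$. On $|\operatorname{Im}\xi|\le\sigma$ it is bounded by the constant $2\mathbb Ee^{\sigma|U|}$. Also $\exp(-\pi R/2\sigma)\ge L^{\varepsilon-1}$. Lemma 7, with complex conjugation for negative $\omega$, gives
$$|\Psi(0,\omega)|\le C\exp(-cL^\varepsilon)=:\zeta\qquad(|\omega|\le\Omega).$$

**Step 3: recovering the share.** Let $h$ be the difference between the two distribution functions of $\theta$. It is supported in $[0,1/\beta]$, and $\|h^{(s+1)}\|_\infty\le2D$. For $0<|\omega|\le\Omega$,
$$|\hat h(\omega)|\le\min(1/\beta,\ \zeta/|\omega|)\le\{\zeta/(\beta|\omega|)\}^{1/2}.$$
Let $h_0$ have Fourier transform $\hat h\,\mathbf 1_{[-\Omega,\Omega]}$. Then
$$\|h_0\|_\infty+\|h_0^{(s+1)}\|_\infty\le C\Omega^{s+2}\sqrt\zeta=o(\Omega^{-s-1}).$$
Applying (5) to $h-h_0$ yields
$$|\tau(Q)-\tau(\tilde Q)|\le\|h\|_\infty\le(2+o(1))K_{s+1}D\,\Omega^{-s-1}.$$

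When $\mathcal C$ contains the truth, the midpoint errs by at most half this bound. The remaining event adds at most $1/B$ to the risk. Letting $B\to\infty$, and then $\varepsilon\downarrow0$ and $\sigma\uparrow\beta$, gives the upper bound. A diagonal choice $\varepsilon=\varepsilon_B\to0$ gives one sequence of non-adaptive designs that attains it. This completes the proof of Theorem 6. ∎

## 5 One checkpoint restores a polynomial rate

Suppose each run also reports whether it was still correct at half the task's length. The doubling contrast of Zhao (2026, Proposition 14) can then be applied to each task separately.

**Proposition 8 (A midpoint checkpoint).** Under the conditions of Theorem 6, a non-adaptive design with $B$ such runs estimates $\tau$ with expected error at most $CB^{-\beta/14}$, uniformly over $\mathcal Q_{\beta,s,D}$.

*Proof.* Let $n=\lfloor B^{6/7}\rfloor$. Draw $N=\lfloor B^{1/7}\rfloor$ tasks of length $t=n^{-1/12}$ and run each $n$ times. For each task put
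$$\Delta=e^{-\Lambda(t)}-\{e^{-\Lambda(t/2)}\}^2,$$
and form $\hat\Delta$ from the two observed success frequencies. By Chebyshev's inequality, $|\hat\Delta-\Delta|\le n^{-1/3}$ except with probability $O(n^{-1/3})$. Label the task declining if $\hat\Delta>n^{-1/3}$.

If $\theta\le1$, then $\Delta\le0$. If $\theta>1$ and $|M|\le\frac1{12}\log n$, then $n^{-1/6}\le\Lambda(t)\le1$, and so
$$\Delta=e^{-\Lambda(t)}\left[1-\exp\{-\Lambda(t)(2^{1-1/\theta}-1)\}\right]\ge c\,n^{-1/6}(\theta-1).$$
A wrong label therefore requires an inaccurate $\hat\Delta$, or $|M|>\frac1{12}\log n$, or $1<\theta\le1+Cn^{-1/6}$.

The last event has probability $O(n^{-1/6})$, because the densities in $\mathcal F_s(D)$ are uniformly bounded. For the second, $\Pr(U>u)\ge\Pr(M>u)\Pr(G\ge0)$, and likewise in the lower tail. Hence $\Pr(|M|>u)\le Ce^{-\beta u}$.

Each label is thus wrong with probability $O(n^{-\beta/12})$. The fraction of tasks labelled declining has expected error $O(n^{-\beta/12}+N^{-1/2})=O(B^{-\beta/14})$. ∎

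## 6 Discussion and limitations

**What the shift measures.** These results are consistent with Zhao's, which assume a common shape. Without that assumption, the area between the first two curves still gives $\mathbb E\theta$, and Markov's inequality gives $\tau\le\mathbb E\theta$. A shift below one therefore shows that some tasks have a rising hazard. By Proposition 5, it need not show that most do.

**For evaluation designers.** Checkpoints have a use beyond testing the prefix assumption. Suppose that assumption holds and the density of $\theta$ is at most $2D$. By Theorem 6, worst-case error $\alpha$ from end-of-task data requires
$$B=\exp\left\{(1+o(1))\frac{\pi^2D}{4\beta\,\alpha\log(1/\alpha)}\right\}$$
runs as $\alpha\downarrow0$. With one checkpoint, a number polynomial in $1/\alpha$ is enough. The lower bound also holds in every larger model, including models with an unknown horizon curve or non-Weibull hazards.

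**Limitations.**

(i) Theorem 6 is a worst-case asymptotic statement. Its formula should not be used as a numerical approximation at present benchmark sizes.

(ii) The upper bounds use Weibull hazards and freely chosen task lengths. We do not claim that the estimator of Section 4.2 is efficient to compute.

(iii) The exponent in Proposition 8 has not been optimised.

(iv) For fixed $n$, Theorem 4 says which means are identified. It does not give the width of the identified set for $\tau$.

## Appendix A Proofs

**Proof of Lemma 3.** Uniformly in $\theta\in I$, $q_\theta(v)\ge ce^{-\beta|v|}$. Since $\beta\theta<1$,
$$\mu_\theta(m)=\mathbb E\,q_\theta(m+\theta G)\ge c\,e^{-\beta|m|}\,\mathbb Ee^{-|G|}.$$

By (1), the only singularities of $\hat\mu_\theta$ in $|\operatorname{Im}\xi|\le\sigma$ are simple poles at $\pm i\beta$. Their residues are bounded uniformly over $I$. For $u=\operatorname{Re}\xi$ with $|u|\ge1$, Stirling's formula gives, throughout this strip,
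$$|\hat\mu_\theta(\xi)|\le C|u|^C\exp\{-\pi(1/\beta-\theta/2)|u|\}\le Ce^{-3|u|/2},$$
because $\pi(1/\beta-\theta/2)>\pi/2$. On the real line $|\hat\mu_\theta|\le1$, so the first bound follows.

In the inversion integral $(2\pi)^{-1}\int e^{-i\xi m}a(\xi)\hat\mu_\theta(\xi)\,d\xi$, move the contour to $\operatorname{Im}\xi=-\sigma$ if $m\ge0$, and to $\operatorname{Im}\xi=\sigma$ otherwise. The residue contributes at most $C\|a\|e^{-\beta|m|}$, and the new integral at most $C\|a\|e^{-\sigma|m|}$. Hence $|\mu_\theta^a(m)|\le C\|a\|e^{-\beta|m|}$. Taking $a=1$ gives the upper bound on $\mu_\theta$. Comparison with the lower bound gives the last claim. ∎

**Proof of Proposition 5.** Put $\theta_0=1/k$ and $\theta_1=\theta_0(j+1)/j$, so that $\theta_1<1/\beta$. We first show that
$$\mu_{\theta_0}(v+u)+\mu_{\theta_0}(v-u)\le2\cosh(\beta u)\,\mu_{\theta_0}(v).\tag{7}$$
Convolution preserves this inequality, so it suffices to prove it for $q_{\theta_0}$. Write $A=\cosh\beta u$, $H=\cosh\beta v$ and $b=\cos(\pi\beta/k)>0$. The inequality for $q_{\theta_0}$ is equivalent to
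$$(AH+b)(H+b)\le A(H^2+A^2-1+2bAH+b^2).$$
The right side minus the left is $(A-1)\{A(A+1)+bH(2A+1)+b^2\}\ge0$, which proves (7).

Let $\mu_0$ be the logistic density with transform $\chi$. Let $P(\theta,u)$ be the population with constant inverse shape $\theta$ in which $M-u$ has density $\mu_\theta$. Put
$$u_l=(1/2-l/j)\,\theta_0\log2,\qquad\rho=\frac1{(j+1)\cosh\{\beta\log2/(2k)\}},$$
and define
$$Q=P(\theta_0,0)+\rho\left\{\sum_{l=0}^{j-1}P(\theta_1,u_l)+P(0,u_j)-\sum_{l=0}^jP(\theta_0,u_l)\right\}.$$
For $0\le l\le j$ we have $u_{j-l}=-u_l$ and $|u_l|\le\theta_0\log2/2$. Pairing $l$ with $j-l$ in (7) shows that $Q$ is non-negative. Its total mass is one.

Under $P(\theta,u)$, the variable $U$ is logistic with centre $u$, and $U-\theta\log2$ is logistic with centre $u-\theta\log2$. In the law of $U$, the positive and negative terms in braces both have centres $u_0,\dots,u_j$, so they cancel. In the law of $U-\theta\log2$, both have centres $u_j,\dots,u_{2j}$, so they cancel again. By Lemma 2, $Q$ has the same $S$ and $m_2$ as $P(\theta_0,0)$.

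The share of tasks with inverse shape $\theta_1$ is $j\rho$. Since $\beta/k<1/2$ and $1/\cosh(\tfrac14\log2)>0.985$, this share exceeds $0.985\,j/(j+1)$. Any population with these curves has $\mathbb E\theta=\theta_0$, so Markov's inequality bounds the share by $\theta_0/\theta_1=j/(j+1)$. ∎

**Proof of Lemma 7.** The Green function of the strip with pole at zero is $g(z)=-\log|\tanh(\pi z/4\sigma)|$. Put
$$u(z)=\int_R^{2R}g(z-x)\,dx,\qquad u^*=2\int_0^Rg(x)\,dx.$$
The function $u$ is continuous on the closed strip and harmonic off $[R,2R]$. It vanishes on the boundary lines and at infinity, and $u\le u^*$ on $[R,2R]$.

Hence $\log|F|+\log(1/\gamma)\,u/u^*$ is subharmonic on the slit strip, and its upper limit is at most zero on the whole boundary, including infinity. The maximum principle gives $|F(0)|\le\gamma^{u(0)/u^*}$.

The function $R\mapsto e^{\pi R/2\sigma}u(0)/u^*$ is positive and continuous on $(0,\infty)$. It tends to $1/2$ as $R\downarrow0$, because $g(x)\sim\log(1/x)$ near zero. It has a positive limit as $R\to\infty$, because $g(x)\sim2e^{-\pi x/2\sigma}$ at infinity. It is therefore bounded below by some $c>0$. ∎
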